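# Learning Curves for Gaussian Process Regression: The First Correction Without Replicas

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen, Malka and Ringel used field theory and replicas to compute the first correction to the equivalence kernel in Gaussian Process regression, with positive noise parameter and a Poisson number of samples of mean $\eta$. They found that the remainder and the variance of the prediction are both $O(1/\eta^3)$. We give a short rigorous proof, based on one resolvent identity and a random split of the dataset into three parts. It yields explicit bounds at every $\eta$, for every bounded Mercer kernel and square-integrable target. The rate $O(1/\eta^3)$ follows for finite-rank kernels with features in $L^6$ and targets in their span. This includes every case in which the order counting of the original derivation holds uniformly in the input. Some restriction is necessary: for the two-layer ReLU neural tangent kernel, with uniform data on $S^{d-1}$, $d\ge3$, and a constant target, the remainder has exact order $\eta^{-1-2/d}$.

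## 1 Introduction

Very wide neural networks, suitably trained, predict like Gaussian Processes (GPs) [Jacot et al. (2018)]. Their learning curves are then dataset averages of an explicit formula, but that formula contains the inverse of a large random matrix. The equivalence kernel (EK) approximation avoids the inverse by replacing the dataset with the input distribution.

Cohen et al. (2019) went one order further. Their main result (Eq. (13) and App. 4.5 there) is

$$
\mathbb E\,g_*(x_*)=f^{EK}(x_*)+f^{SL}(x_*)+O(\eta^{-3}),\qquad \operatorname{Var}g_*(x_*)=O(\eta^{-3}),\tag{1}
$$

where $g_*$ is the GP prediction and $f^{SL}$ is an explicit sub-leading term. The derivation uses path integrals, Feynman diagrams, and a formal continuation to zero replicas, with a second family of replicas for the variance. Omitted terms are estimated by counting each EK covariance and each EK residual as $O(1/\eta)$.

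This note contributes three things. (1) We prove the expansion with explicit error bounds for all bounded Mercer kernels and square-integrable targets. The only moments computed are second and third moments of Poisson sums. (2) We obtain Eq. (1) for finite-rank kernels with $L^6$ features and targets in their span, and hence whenever the two counting rules hold uniformly. (3) We show that neither half of Eq. (1) holds for all kernels and targets, and that in the counterexamples our bounds give the correct order.

## 2 Background

The EK approximation is reviewed in [Rasmussen & Williams (2005)], and Poisson averaging of learning curves appears in [Malzahn & Opper (2001)]. Rigorous work often uses the inner product whose reproducing kernel is the EK. Yang et al. (2017) use it to obtain high-probability linear expansions, assuming bounded eigenfunctions and polynomially decaying eigenvalues. Lin et al. (2017) expand the random inverse to second order and control it by concentration. Misiakiewicz & Saeed (2024) obtain deterministic equivalents under concentration assumptions on the features. We know of no earlier rigorous proof of Eq. (1).

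The closest work in method is Mourtada & Rosasco (2022), who bound the expected risk of ridge regression without matrix concentration. Eq. (11) below is a variant of their bound on the expected inverse, with a different proof. Our other ingredients also have precedents. The inner product and resolvent expansion are those just mentioned. Posterior variances were bounded by discarding data in [Williams & Vivarelli (2000)], and by truncating a series for the inverse in [Le Gratiet & Garnier (2012)]. Decoupling by a random partition is classical [de la Peña & Giné (1999)].

What we add is a way to combine these. Two parts of the dataset decouple the fluctuations, and a third controls the inverse independently of both. No concentration inequality, exceptional event or spectral truncation is then needed.

## 3 Operator Formulation of GP learning-curves

Let $\mu$ be the input distribution, $g\in L^2(\mu)$ the target, and $\sigma^2>0$. Write $\|\cdot\|_2$ for the norm of $L^2(\mu)$. By a Mercer kernel we mean that $K(x,y)=\sum_i\lambda_i\phi_i(x)\phi_i(y)$ at all $x,y$, with orthonormal features $\phi_i$ and summable $\lambda_i>0$. Its function space is $H=\{\sum_i h_i\phi_i:\sum_i h_i^2/\lambda_i<\infty\}$.

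The dataset $D=(x_1,\dots,x_N)$ consists of independent draws from $\mu$, with $N$ Poisson of mean $\eta$. The prediction is

$$
g_*(x_*)=\sum_{n,m}K(x_*,x_n)\,[K(D)+\sigma^2I]^{-1}_{nm}\,g(x_m),\qquad K(D)_{nm}=K(x_n,x_m).\tag{2}
$$

The EK covariance, prediction and residual are

$$
C(x,y)=\sum_i\Big(\frac1{\lambda_i}+\frac\eta{\sigma^2}\Big)^{-1}\phi_i(x)\phi_i(y),\qquad f^{EK}=\frac\eta{\sigma^2}\int g(x)\,C(x,\cdot)\,d\mu_x,\qquad r=g-f^{EK}.
$$

The correction of Cohen et al. (2019) is

$$
f^{SL}(x_*)=\frac\eta{\sigma^4}\int\big(f^{EK}(x)-g(x)\big)\,C(x,x)\,C(x,x_*)\,d\mu_x .
$$

Put $c(x)=C(x,x)/\sigma^2$ and $k(x)=K(x,x)/\sigma^2$. We assume there are finite numbers $\epsilon,\kappa$ with

$$
\|c\psi\|_2\le\epsilon\|\psi\|_2,\qquad \|k\psi\|_2\le\kappa\|\psi\|_2\qquad\text{for all }\psi\in H\cup\{r\}.\tag{3}
$$

For a bounded kernel and any target, one can take $\epsilon=\sup c$ and $\kappa=\sup k$.

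**Theorem 1.** *Assume Eq. (3). Let $\gamma=3+9\kappa$ and $R=\mathbb E g_*-f^{EK}-f^{SL}$. Then, for every $\eta>0$ and every $x_*$,*

$$
\|R\|_2\le14\gamma\,\epsilon^2\|r\|_2,\qquad |R(x_*)|\le14\gamma\,\epsilon^2\sqrt{\eta c(x_*)}\,\|r\|_2,
$$

$$
\operatorname{Var}g_*(x_*)\le3\gamma^2\,\epsilon\,\eta c(x_*)\,\|r\|_2^2 .
$$

We use two textbook facts about a Poisson process of finite intensity $\nu$ [Last & Penrose (2017), Chs. 5 and 12]. For $D$, the intensity is $\eta\mu$.

* **Coloring.** Giving each point one of three colors, uniformly and independently, produces three independent Poisson processes of intensity $\nu/3$.
* **Moments.** The centered sum $\sum_nF(x_n)-\int F\,d\nu$ has mean zero. A product of two or three centered sums has mean $\int F_1F_2\,d\nu$ or $\int F_1F_2F_3\,d\nu$, respectively. This also holds for bounded multilinear products of Hilbert-space-valued functions, provided all products of the norms of distinct factors are integrable.

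**An exact formula.** Replacing $(K,\sigma^2)$ by $(K/\sigma^2,1)$ leaves $g_*,f^{EK},f^{SL},c,k$ unchanged, so we set $\sigma=1$ in the proof. Give $H$ the inner product $(h,h')=\sum_i(1/\lambda_i+\eta)h_ih_i'$, with norm $\|\cdot\|$. Writing $C_x=C(x,\cdot)$, we have

$$
(h,C_x)=h(x),\qquad \|C_x\|^2=c(x),\qquad \eta\|h\|_2^2\le\|h\|^2 .\tag{4}
$$

Let $P_xh=h(x)C_x$, a positive semidefinite operator, and let $Q=I-\eta\int P_x\,d\mu_x$. Then $Q\phi_i=\phi_i/(1+\eta\lambda_i)$. Thus $Q$ is positive, has a bounded inverse, and maps $K(x,\cdot)$ to $C_x$. Define

$$
\xi[\psi]=\sum_n\psi(x_n)C_{x_n}-\eta\int\psi(x)C_x\,d\mu_x,\qquad \Delta=\sum_nP_{x_n}-\eta\int P_x\,d\mu_x .
$$

The operator $\Delta$ is self-adjoint, and $\Delta h=\xi[h]$ for $h\in H$. Since $I+\Delta=Q+\sum_nP_{x_n}\ge Q$, the inverse $G=(I+\Delta)^{-1}$ exists and satisfies $0\le G\le Q^{-1}$.

Eq. (2) implies $g_*=\sum_n(g-g_*)(x_n)K(x_n,\cdot)$. Together with the definition of $f^{EK}$, this gives

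$$
Qg_*=\sum_n(g-g_*)(x_n)\,C_{x_n},\qquad Qf^{EK}=\eta\int r(x)\,C_x\,d\mu_x .
$$

Subtracting yields $(I+\Delta)(g_*-f^{EK})=\xi[r]$, that is,

$$
g_*-f^{EK}=G\,\xi[r].\tag{5}
$$

For a random $w\in H$, define the norm $\|w\|_G=\big(\mathbb E(w,Gw)\big)^{1/2}$. The three-way split gives the following bounds, proved in App. 1.

**Lemma 2.** *Assume Eq. (3). For $h\in H$ and $\psi\in H\cup\{r\}$,*

$$
\mathbb E\big[(h,G\xi[\psi])^2\big]\le3\gamma^2\epsilon\eta\,\|h\|^2\|\psi\|_2^2,\tag{6}
$$

$$
\|\Delta\xi[\psi]\|_G\le(1+3\sqrt\gamma)\,\epsilon\sqrt\eta\,\|\psi\|_2 .\tag{7}
$$

*Proof of Theorem 1.* The variance bound follows from Eqs. (5) and (6), with $h=C_{x_*}$ and $\psi=r$.

For the mean, insert $G=I-\Delta+\Delta^2-\Delta^2G\Delta$ into Eq. (5). For $h\in H$,

$$
(h,g_*-f^{EK})=(h,\xi[r])-(\xi[h],\xi[r])+(\xi[h],\Delta\xi[r])-(\Delta\xi[h],G\Delta\xi[r]).
$$

The moment formulas apply because $\sqrt c,h,r,ch,cr\in L^2$. The first term has mean zero. The second, with its sign, has mean $-\eta\int hcr\,d\mu=(h,f^{SL})$, which is the required correction. The third has mean $\eta\int hc^2r\,d\mu$, of absolute value at most $\epsilon^2\eta\|h\|_2\|r\|_2$. The mean of the fourth is bounded by Cauchy–Schwarz for $\|\cdot\|_G$ and Eq. (7). Since $1+(1+3\sqrt\gamma)^2\le14\gamma$ for $\gamma\ge3$,

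$$
|(h,R)|\le14\gamma\,\epsilon^2\eta\,\|h\|_2\|r\|_2 .
$$

Take $h=R$ and $h=C_{x_*}$ in turn, and apply Eq. (4). ∎

### 3.1 Finite Rank

**Corollary 3.** *Fix $\sigma^2>0$, a finite-rank kernel with features in $L^6(\mu)$, and a target in their span. Then Eq. (1) holds at every $x_*$ as $\eta\to\infty$, uniformly in $x_*$ if the features are bounded. Moreover,*

$$
\mathbb E\|g-g_*\|_2^2=\|g-f^{EK}-f^{SL}\|_2^2+O(\eta^{-3}).
$$

*Proof.* Let $F=\sum_i\phi_i^2$ and $M=(\int F^3d\mu)^{1/2}$. We have $\eta c\le F$ and $k\le\lambda_{\max}F/\sigma^2$. Every $\psi\in H$, including $r$, satisfies $\psi^2\le F\|\psi\|_2^2$. So Eq. (3) holds with $\epsilon=M/\eta$ and $\kappa=\lambda_{\max}M/\sigma^2$. Also $\|r\|_2\le\sigma^2\|g\|_2/(\eta\lambda_{\min})$. Theorem 1 now gives Eq. (1). It also gives the last claim, since $\mathbb E\|g-g_*\|_2^2=\|g-\mathbb Eg_*\|_2^2+\int\operatorname{Var}g_*\,d\mu$. ∎

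The counting rules of the original derivation already imply these hypotheses. For any Mercer kernel, $\eta c(x)$ increases to $F(x)=\sum_i\phi_i(x)^2$. So $\sup_xC(x,x)=O(1/\eta)$ forces $F$ to be bounded and the rank, which equals $\int F\,d\mu$, to be finite. The rule $\|r\|_2=O(1/\eta)$ then forces $g$ into the span of the features.

## 4 Generalization in fully-connected networks

Let $\mu$ be uniform on $S^{d-1}$, and let $K$ be a continuous kernel depending only on $x\cdot y$, as for a wide fully-connected network. The features are the hyperspherical harmonics $Y_{lm}$, with eigenvalues $\lambda_l$. By the addition theorem, $c$ is the constant

$$
\epsilon=\sum_{l,m}\frac{\lambda_l}{\sigma^2+\eta\lambda_l},
$$

which tends to zero by dominated convergence. Put $t_l=\eta\lambda_l/(\sigma^2+\eta\lambda_l)$. For every square-integrable $g=\sum g_{lm}Y_{lm}$, Theorem 1 gives

$$
\mathbb Eg_*=\sum_{l,m}\big[t_l-\epsilon\,t_l(1-t_l)\big]g_{lm}Y_{lm}+R,\qquad \|R\|_2\le14\gamma\,\epsilon^2\|r\|_2,\tag{8}
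$$

with $\gamma$ independent of $\eta$. This is the formula of App. 4.6 in Cohen et al. (2019), with an error bound valid at infinite rank. There the small parameter $\epsilon$ cannot in general be replaced by $1/\eta$, as App. 2 shows.

**Proposition 4.** *In this setting, suppose $\lambda_0>0$ and the $j$-th largest eigenvalue, counted with multiplicity, is $\asymp j^{-\alpha}$ for some $\alpha>1$. Fix $\sigma^2>0$ and let $g\equiv1$. Then $R$ is a constant function and, as $\eta\to\infty$,*

$$
|R|\asymp\epsilon^2\|r\|_2\asymp\eta^{-3+2/\alpha}.
$$

For $d\ge3$, the neural tangent kernel of a two-layer ReLU network without biases has $\lambda_0,\lambda_1>0$, has $\lambda_l=0$ for odd $l\ge3$, and has $\lambda_l\asymp l^{-d}$ for large even $l$ [Bietti & Mairal (2019), Prop. 5]. The multiplicities are $\asymp l^{d-2}$, so $\alpha=d/(d-1)$ and $|R|\asymp\eta^{-1-2/d}$.

## 5 Exact Verification

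Take $K\equiv1$ and $\sigma=1$, so that $g_*=\sum_ng(x_n)/(N+1)$. For $g\equiv1$ we get $\mathbb Eg_*=1-(1-e^{-\eta})/\eta$, while $f^{EK}=\eta/(1+\eta)$ and $f^{SL}=-\eta/(1+\eta)^3$. Hence

$$
R=\frac{e^{-\eta}}\eta-\frac{1+2\eta}{\eta(1+\eta)^3}\sim-\frac2{\eta^3},
$$

so the remainder rate in Corollary 3 is attained.

For a nonzero target with $\int g\,d\mu=0$, we instead get $\operatorname{Var}g_*=\|g\|_2^2\,\mathbb E[N/(N+1)^2]\sim\|g\|_2^2/\eta$. Thus the second half of Eq. (1) can fail for targets outside the span, even at rank one. Theorem 1 gives the correct order $1/\eta$.

## 6 Discussion and Outlook

The correction of Cohen et al. (2019) is minus the covariance of two Poisson sums. It can be justified briefly because the random inverse is dominated by a function of one third of the data, leaving the other two thirds independent of that bound. The argument needs $\sigma^2>0$, and it does not address the noiseless limit or finite width. It would be interesting to see whether more colors give the higher corrections as simply.

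## Appendix 1: Splitting the dataset (proof of Lemma 2)

Color the points of $D$ with $a\in\{1,2,3\}$. Define $\xi_a[\psi]$ and $\Delta_a$ like $\xi[\psi]$ and $\Delta$, using the points of color $a$ and $\eta/3$ in place of $\eta$. Different colors are independent. We abbreviate $\xi=\xi[\psi]$ and $\xi_a=\xi_a[\psi]$.

Since $(C_x,Q^{-1}C_x)=k(x)$, the second-moment formula and Eqs. (3) and (4) give, for fixed $h\in H$,

$$
\mathbb E\|\xi_a\|^2=\frac\eta3\int c\psi^2d\mu\le\frac{\epsilon\eta}3\|\psi\|_2^2,\qquad\text{and in particular}\quad \mathbb E\|\Delta_ah\|^2\le\frac\epsilon3\|h\|^2,\tag{9}
$$

$$
\mathbb E(\Delta_ah,Q^{-1}\Delta_ah)=\frac\eta3\int kh^2d\mu\le\frac\kappa3\|h\|^2 .\tag{10}
$$

**One color controls the inverse.** Put $B=3\Delta_a$. Then $I+B=Q+3\sum_{n\text{ of color }a}P_{x_n}$, so $Q\le I+B\le3(I+\Delta)$. Inversion reverses the order of positive operators, hence

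$$
G\le3(I+B)^{-1}=3\big(I-B+B(I+B)^{-1}B\big)\le3\big(I-B+BQ^{-1}B\big)=:Y_a .
$$

The operator $Y_a$ depends only on color $a$. By $\mathbb EB=0$ and Eq. (10),

$$
\mathbb E(h,Y_ah)\le(3+9\kappa)\|h\|^2=\gamma\|h\|^2 .\tag{11}
$$

**Proof of Eq. (6).** We have $\xi=3\,\mathbb E[\xi_1\mid D]$, and $G$ is a function of $D$. Jensen's inequality and Cauchy–Schwarz give

$$
\mathbb E\big[(h,G\xi)^2\big]\le9\,\mathbb E\big[(h,Gh)(\xi_1,G\xi_1)\big]\le9\,\mathbb E\big[(h,Y_2h)(\xi_1,Y_3\xi_1)\big].
$$

By independence and Eqs. (9) and (11), this is at most $9\gamma^2\|h\|^2\cdot\frac{\epsilon\eta}3\|\psi\|_2^2$.

**Proof of Eq. (7).** Given $D$, the indicators that point $n$ has color 1 and that point $m$ has color 2 have means $1/3$ and covariance $-\delta_{nm}/9$. Therefore

$$
\Delta\xi=9\,\mathbb E[\Delta_1\xi_2\mid D]+w,\qquad w=\sum_nb_nC_{x_n},\quad b_n=c(x_n)\psi(x_n).\tag{12}
$$

Averaging over colors 3, 1 and 2, in that order,

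$$
\|\Delta_1\xi_2\|_G^2\le\mathbb E(\Delta_1\xi_2,Y_3\Delta_1\xi_2)\le\gamma\cdot\frac\epsilon3\cdot\frac{\epsilon\eta}3\|\psi\|_2^2 .
$$

By Jensen's inequality, the first term of Eq. (12) thus has $\|\cdot\|_G$-norm at most $3\sqrt\gamma\,\epsilon\sqrt\eta\,\|\psi\|_2$.

For the second term, put $v=Gw$. Since $I+\Delta\ge\sum_nP_{x_n}$,

$$
(w,Gw)=2(w,v)-(v,(I+\Delta)v)\le\sum_n\big(2b_nv(x_n)-v(x_n)^2\big)\le\sum_nb_n^2 .
$$

So $\|w\|_G^2\le\eta\|c\psi\|_2^2\le\epsilon^2\eta\|\psi\|_2^2$. The triangle inequality completes the proof. ∎

## Appendix 2: The remainder at infinite rank (proof of Proposition 4)

This appendix is not needed for Theorem 1 or Corollary 3. Set $\sigma=1$, and write $\mathbf 1$ for the constant function. The residual is the constant $\beta=1/(1+\eta\lambda_0)$, and $R$ is constant by rotation invariance.

Let $m_j=\mathbb E(\mathbf 1,\Delta^j\mathbf 1)$. Eq. (5) gives $g_*-f^{EK}=\beta(I-G)\mathbf 1$, and we have $(\mathbf 1,f^{SL})=-\beta m_2$. Also

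$$
G=\sum_{j=0}^5(-\Delta)^j+\Delta^3G\Delta^3\ge\sum_{j=0}^5(-\Delta)^j .
$$

Since $m_1=0$, it follows that

$$
-R\,\|\mathbf 1\|^2\ge\beta\,(m_4-m_3-m_5).\tag{13}
$$

The general Poisson moment formula [Last & Penrose (2017), Ch. 12] writes $m_j$ as a sum over the partitions of $\{1,\dots,j\}$ with no singleton block. Each partition contributes the integral of $C(y_1,y_2)\cdots C(y_{j-1},y_j)$, where the variables in each block are identified and integrated against $\eta\mu$.

Put $J_p=\eta^2\iint C(x,y)^p\,d\mu_x\,d\mu_y$. Then

$$
J_1=\eta(1-\beta),\qquad J_2=\sum_{l,m}t_l^2\le\sum_{l,m}t_l=\eta\epsilon .
$$

Since $|C|\le\epsilon$, we get $J_p\le\eta\epsilon^{p-1}$ for all $p\ge1$. Also $J_3\ge0$, because products of positive semidefinite kernels are positive semidefinite. Listing the partitions gives

$$
m_3=\eta\epsilon^2,\qquad m_4=\epsilon^2J_1+\epsilon J_2+J_3+\eta\epsilon^3 .
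$$

For $m_5$, the one-block partition contributes $\eta\epsilon^4$. Each of the ten two-block partitions contributes $\epsilon^{4-p}J_p\le\eta\epsilon^3$ for some $1\le p\le4$. So, once $\epsilon\le1$,

$$
m_4-m_3-m_5\ge\eta\epsilon^2\Big(\frac{J_2}{\eta\epsilon}-\beta-11\epsilon\Big).
$$

Counted with multiplicity, the $j$-th largest $t_l$ is $\asymp\min(1,\eta j^{-\alpha})$. Hence $J_2\asymp\eta\epsilon\asymp\eta^{1/\alpha}$, and the bracket is bounded below by a positive constant for large $\eta$. As $\|\mathbf 1\|^2=\eta+1/\lambda_0$, Eq. (13) gives $-R\gtrsim\beta\epsilon^2$. Theorem 1 gives the matching upper bound, and $\beta\epsilon^2\asymp\eta^{-3+2/\alpha}$. ∎
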